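\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\Xs}{X_{\mathrm{shape}}}
\newcommand{\Xn}{X_{\mathrm{noise}}}
\newcommand{\Ns}{N_{\mathrm{shape}}}
\newcommand{\Nn}{N_{\mathrm{noise}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\im}{im}

\begin{document}

\title[A simple proof of stability for RCLA]{A simple proof of stability for the Refined Characteristic Lattice Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Refined Characteristic Lattice Algorithm (RCLA) reduces a noisy point cloud by choosing one point in each sufficiently populated cube of a grid. Choi, Oh, Park, and Yang showed that, under Poisson noise and with an explicit probability, the barcodes of its output are within one cube diameter of those of the underlying shape. Their argument quotes the Gromov--Hausdorff stability theorem for persistent homology.

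In this paper, we give a short proof that quotes no stability theorem. We regard cycles and boundaries as two flags in a single vector space and replace one flag at a time. The first replacement moves only births and the second moves only deaths. In both cases the matching is found by sorting and is justified by one dimension count. The confidence level also improves slightly.
\end{abstract}

\keywords{Persistent homology, Data reduction, Bottleneck distance, Flags, Poisson noise}
\subjclass[2020]{Primary: 55N31. Secondary: 62R40.}

\maketitle

\section{Introduction}\label{Intro}

The barcode of a point cloud records the scales at which its components, loops, and voids appear and disappear; see \cite{EH} for background. Barcodes are expensive to compute for large clouds and are sensitive to outliers. One therefore wants to replace the data by a smaller and cleaner set, with a bound on the resulting error.

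The Characteristic Lattice Algorithm of \cite{CLA} keeps one point for each occupied cube of a grid of side $\delta$ in $\Real^m$. Choi, Oh, Park, and Yang \cite{RCLA} refined it to RCLA, which ignores cubes with fewer than $k$ points. Their main result \cite[Theorem~3.7]{RCLA} concerns a shape observed together with homogeneous Poisson noise. It bounds the bottleneck distance between the barcodes of the shape and of the output by $\sqrt m\,\delta$, with probability at least $1-(\alpha+\beta)$ for explicit $\alpha$ and $\beta$.

The substantial step is to turn closeness of points into a matching of bars. In \cite{RCLA} this step is delegated to the Gromov--Hausdorff stability theorem \cite{CCGMO, CEH}. The simplest proofs of that theorem known to us take one of two routes. The first pulls both filtrations back to one vertex set \cite{Mem}, interpolates between them, and follows the persistence pairing through every change in the order of the simplices \cite{CEM, ST}. The second constructs an interleaving \cite{CSO} and applies algebraic stability, which has direct proofs by induced matchings \cite{BL}, by Hall's theorem \cite{Bje}, and by matrix reduction \cite{Moy}.

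In this paper, we construct the matching by a dimension count. The proof has three parts.
\begin{enumerate}
\item A pair of flags has a basis labeled by points of the plane. Perturbing one flag perturbs one coordinate of the labels and leaves the other fixed (Section~\ref{Flags}).
\item Applying this fact to cycles and then to boundaries shows that moving points by at most $\varepsilon$ moves barcodes by at most $\varepsilon$ (Section~\ref{Moving}).
\item On a single event of probability $(1-\alpha)(1-\beta)$, the output of RCLA is obtained by moving each shape point within its cube (Section~\ref{Stability}).
\end{enumerate}

Several ideas are borrowed. The closest earlier argument is that of Bauer and Lesnick \cite{BL}, from which we take the plan of matching in two steps, each time sorting the bars that share an endpoint. The pullback to one vertex set is due to M\'emoli \cite{Mem}. The common basis of two flags is the classical fact behind the Bruhat decomposition. Intersections of cycle and boundary spaces define the diagrams in \cite{MP}, bars of length zero are retained in \cite{MZ, ST, UZ}, and cycles of one filtration are combined with boundaries of another in image persistence \cite{BS, CEHM}. Our contribution is the observation that, for arbitrary pairs of flags, the two sorting steps are bijections and are instances of the same short lemma.

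Section~\ref{Preliminaries} fixes conventions, and Section~\ref{Main} contains the entire proof. Section~\ref{Comparison} compares it with the earlier arguments, and Section~\ref{Conclusion} concludes.

\section{Preliminaries}\label{Preliminaries}

We use the normalization of \cite{RCLA} and take homology over a fixed field. For a finite set $S\subset\Real^m$ and $t\in[0,\infty)$, the \emph{Vietoris--Rips complex} $VR_t(S)$ consists of the non-empty sets $\sigma\subseteq S$ with $\diam\sigma\le 2t$.

The spaces $H_n(VR_t(S))$, together with the maps induced by inclusion, decompose as a direct sum of interval summands. The summand for $[b,d)$ is one-dimensional with identity maps for $b\le t<d$, and is zero for all other $t$. The intervals are called \emph{bars}, and their multiset is the \emph{barcode} $B_n(S)$. It is determined by the ranks of the maps, so any decomposition may be used. Our proof will construct one.

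\begin{definition}
An \emph{$\varepsilon$-matching} of two barcodes is a bijection between sub-multisets of them such that corresponding endpoints of matched bars differ by at most $\varepsilon$, and every unmatched bar of either barcode has length at most $2\varepsilon$. Here $\infty$ is at distance $0$ from itself and at infinite distance from every real number. The \emph{bottleneck distance} $d_B$ is the infimum of the $\varepsilon$ for which an $\varepsilon$-matching exists.
\end{definition}

The only topological result that we quote is the following textbook fact about contiguous maps.

\begin{proposition}[{\cite[\S12]{Mun}}]\label{PropContiguous}
Let $f,g\colon K\to L$ be simplicial maps such that $f(\sigma)\cup g(\sigma)$ is a simplex of $L$ for every simplex $\sigma$ of $K$. Then $f$ and $g$ induce the same map on homology.
\end{proposition}

\section{Stability of the Refined Characteristic Lattice Algorithm}\label{Main}

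\subsection{Pairs of flags}\label{Flags}

Let $W$ be a finite-dimensional vector space. A \emph{flag} in $W$ is an increasing family of subspaces $F=(F_t)_{t\in[0,\infty]}$ that is a right-continuous step function of $t$, with $F_\infty=W$. Put $F_{<t}=\sum_{u<t}F_u$, so that $F_{<0}=0$. The finitely many $t$ with $F_t\ne F_{<t}$ are the \emph{jumps} of $F$. Two flags $F$ and $F'$ are \emph{$\varepsilon$-close} if $F_t\subseteq F'_{t+\varepsilon}$ and $F'_t\subseteq F_{t+\varepsilon}$ for all $t$.

\begin{definition}
A basis $(e_i)$ of $W$, with labels $(b_i,d_i)\in[0,\infty]^2$, is \emph{adapted} to a pair of flags $(F,G)$ if
\[
F_t=\spn\{e_i : b_i\le t\}\quad\text{and}\quad G_t=\spn\{e_i : d_i\le t\}\qquad\text{for all } t.
\]
\end{definition}

We do not require $b_i\le d_i$. In particular, the two flags play symmetric roles.

\begin{lemma}\label{LemBasis}
Every pair of flags $(F,G)$ has an adapted basis.
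\end{lemma}

\begin{proof}
For each jump $t$ of $G$, the images of the spaces $F_s\cap G_t$ form a flag in $G_t/G_{<t}$, indexed by $s$. Build a basis of this quotient by successive extension along the flag. Lift each vector added at index $s$ to $F_s\cap G_t$, and label the lift $(s,t)$.

Now fix $s$. The lifts with $b_i\le s$ and $d_i=t$ give a basis of $(F_s\cap G_t)/(F_s\cap G_{<t})$. By induction over the jumps of $G$, those with $b_i\le s$ and $d_i\le t$ form a basis of $F_s\cap G_t$. Taking $s=\infty$ or $t=\infty$ proves the lemma.
\end{proof}

\begin{lemma}\label{LemSort}
Let $F,F',G$ be flags in $W$, where $F$ and $F'$ are $\varepsilon$-close. Between any basis adapted to $(F,G)$ and any basis adapted to $(F',G)$, there is a bijection that preserves the second label and changes the first by at most $\varepsilon$.
\end{lemma}

\begin{proof}
Fix $t$. Each basis has $\ell=\dim(G_t/G_{<t})$ vectors with second label $t$. Sort their first labels as $b_1\le\dots\le b_\ell$ and $b'_1\le\dots\le b'_\ell$, and match the vectors in this order. Since $F_s$, $G_t$, and $G_{<t}$ are spanned by subsets of one basis,
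\begin{equation}\label{EqCount}
\#\{j : b_j\le s\}=\dim\im\bigl(F_s\cap G_t\to G_t/G_{<t}\bigr),
\end{equation}
and likewise for $F'$. The inclusion $F_s\subseteq F'_{s+\varepsilon}$ therefore gives
\[
\#\{j : b_j\le s\}\le\#\{j : b'_j\le s+\varepsilon\}.
\]
For $s=b_i$ the left side is at least $i$, so $b'_i\le b_i+\varepsilon$. By symmetry, $b_i\le b'_i+\varepsilon$.
\end{proof}

\subsection{Moving the points of a cloud}\label{Moving}

We apply the two lemmas to the flags of cycles and boundaries.

\begin{proposition}\label{PropMove}
Let $q\colon S\to Y$ be a surjection between finite subsets of $\Real^m$ with $\|q(x)-x\|\le\varepsilon$ for all $x\in S$. Then $d_B(B_n(S),B_n(Y))\le\varepsilon$ for all $n\ge0$.
\end{proposition}

\begin{proof}
Consider two filtrations on the vertex set $S$:
\[
K_t=VR_t(S),\qquad K'_t=\{\sigma\subseteq S : q(\sigma)\in VR_t(Y)\}.
\]
Since $|\diam\sigma-\diam q(\sigma)|\le2\varepsilon$, we have $K_t\subseteq K'_{t+\varepsilon}$ and $K'_t\subseteq K_{t+\varepsilon}$. Choose $h\colon Y\to S$ with $qh=\mathrm{id}$. Both $q\colon K'_t\to VR_t(Y)$ and $h\colon VR_t(Y)\to K'_t$ are simplicial. As $q(\sigma\cup hq(\sigma))=q(\sigma)$, Proposition~\ref{PropContiguous} shows that $hq$ induces the identity on $H_n(K'_t)$. Thus $q$ induces isomorphisms $H_n(K'_t)\cong H_n(VR_t(Y))$, which commute with the maps induced by inclusion.

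Let $W$ be the space of $n$-cycles of the full simplex on $S$. For finite $t$, let $F_t$ and $G_t$ be the spaces of $n$-cycles and $n$-boundaries of $K_t$, and put $F_\infty=G_\infty=W$. Define $F'$ and $G'$ from $K'$ in the same way. The flags $F,F'$ are $\varepsilon$-close, and so are $G,G'$. By Lemma~\ref{LemBasis}, we may choose an adapted basis for each of the three pairs
\[
(F,G),\qquad (F',G),\qquad (F',G').
\]

In the first basis, $b_i\le d_i$ because $G_t\subseteq F_t$, and $b_i<\infty$ because $K_t$ is eventually the full simplex. The classes of the $e_i$ with $b_i\le t<d_i$ form a basis of $H_n(K_t)=F_t/G_t$, and inclusions send the class of $e_i$ to the class of $e_i$. Hence $B_n(S)$ consists of those intervals $[b_i,d_i)$ that are non-empty. In the same way, the third basis gives $B_n(Y)$.

Apply Lemma~\ref{LemSort} twice, the second time with the roles of the two flags exchanged. This yields bijections from the first basis to the second and from the second to the third, which act on labels as
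\[
(b,d)\longmapsto(b',d)\longmapsto(b',d'),\qquad |b-b'|\le\varepsilon,\quad |d-d'|\le\varepsilon.
\]
Match $[b,d)$ with $[b',d')$ whenever both are non-empty. If one of them is empty, then its endpoints coincide, so the other has length at most $2\varepsilon$. We have constructed an $\varepsilon$-matching.
\end{proof}

\subsection{The stability theorem}\label{Stability}

We work in the setting of \cite[Section~3.2]{RCLA}. A bounded domain $\mathcal D\subset\Real^m$ is partitioned into half-open cubes of side $\delta>0$. The data set is $X=\Xs\cup\Xn\subset\mathcal D$, where $\Xs$ is a fixed finite set and $\Xn$ is a homogeneous Poisson point process on $\mathcal D$ of intensity $\lambda>0$. (A random shape independent of the noise is handled by conditioning on it.) For a cube $C$, write
\[
\Ns(C)=|C\cap\Xs|,\qquad \Nn(C)=|C\cap\Xn|.
\]
By the definition of the process, the $\Nn(C)$ are independent Poisson variables of mean $\mu=\lambda\delta^m$. Almost surely the noise avoids $\Xs$, so that $|C\cap X|=\Ns(C)+\Nn(C)$.

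Given an integer $k\ge1$, RCLA \emph{keeps} the cubes with $|C\cap X|\ge k$.\footnote{This is the convention of Remark~3.1, Definition~3.4, and Theorem~3.7 of \cite{RCLA}. One sentence in Section~3.1 there has a strict threshold instead, which amounts to replacing $k$ by $k+1$.} Its output $X^*_{\delta,k}$ consists of one arbitrary point from each kept cube. Let $\Phi(r)=e^{-\mu}\sum_{j=0}^{r}\mu^j/j!$, with $\Phi(r)=0$ for $r<0$. The constants $\alpha$ and $\beta$ of \cite{RCLA} are given by
\begin{equation}\label{EqAlphaBeta}
1-\alpha=\prod_{C:\,\Ns(C)=0}\Phi(k-1),\qquad
1-\beta=\prod_{C:\,\Ns(C)>0}\bigl(1-\Phi(k-\Ns(C)-1)\bigr).
\end{equation}

\begin{theorem}\label{ThmMain}
With probability at least $(1-\alpha)(1-\beta)$, and hence at least $1-(\alpha+\beta)$, we have
\[
d_B\bigl(B_n(\Xs),\,B_n(X^*_{\delta,k})\bigr)\le\sqrt m\,\delta
\]
for all $n\ge0$ and all choices of the output points.
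\end{theorem}

\begin{proof}
Let $E$ be the event that the kept cubes are exactly those meeting $\Xs$. It imposes one condition on each cube: $\Nn(C)\le k-1$ if $\Ns(C)=0$, and $\Nn(C)\ge k-\Ns(C)$ otherwise. By independence and \eqref{EqAlphaBeta}, $\mathbf P(E)=(1-\alpha)(1-\beta)$.

On $E$, sending each shape point to the output point of its cube defines a surjection $\Xs\to X^*_{\delta,k}$. It moves points by at most $\sqrt m\,\delta$, the diameter of a cube. Proposition~\ref{PropMove} completes the proof.
\end{proof}

\begin{remark}
If the output points are the centers of the cubes, as in the implementation of \cite{RCLA}, the surjection moves points by at most $\sqrt m\,\delta/2$. The bound in Theorem~\ref{ThmMain} is then halved.
\end{remark}

\section{Comparison with Earlier Proofs}\label{Comparison}

\subsection{Comparison with the original proof}

The proof in \cite{RCLA} distinguishes three types of cubes, computes two probabilities in separate lemmas, and combines them by a union bound. We use the same good event but compute its probability as one product, which gains the term $\alpha\beta$. This is a minor change. The main difference is in the deterministic part, where \cite{RCLA} passes through the Hausdorff and Gromov--Hausdorff distances to a quoted stability theorem. Sections~\ref{Flags} and~\ref{Moving} replace that passage together with the proof of the quoted theorem.

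\subsection{Comparison with proofs of the quoted theorem}

The interpolation argument \cite{CEM, ST}, on which \cite{Mem} relies, starts from the persistence algorithm. It uses the facts that the pairing of simplices depends only on their order and that the diagram does not depend on how ties are broken. It then subdivides a path of filtrations at all crossing times and sums the errors by the triangle inequality. Our proof has a single intermediate object, the pair $(F',G)$. It never orders or pairs simplices, and it has no errors to sum, since the two steps act on different coordinates.

The proofs of algebraic stability in \cite{BL, Bje, Moy} apply to abstract interleaved modules, which is more than is needed here, and they start from interval decompositions. In \cite{BL} the intermediate object is the image of an interleaving morphism. Bars can be lost on passing to the image, so the sorting steps are only injections, and further estimates involving the kernel and cokernel are needed to control the lost bars and the displacements. The pair $(F',G)$ loses nothing, because it retains labels with $b'\ge d$, which correspond to no bar. This is why the count \eqref{EqCount} suffices. The interval decomposition itself is supplied by Lemma~\ref{LemBasis}.

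\section{Conclusion}\label{Conclusion}

We have proved the stability theorem for RCLA in every homological degree, for arbitrary output points, with the original bound $\sqrt m\,\delta$ and with confidence $(1-\alpha)(1-\beta)$. Beyond the definitions, the proof uses only elementary linear algebra and the equality of contiguous maps on homology. The matching is explicit: one sorts by birth among labels with equal death, and then by death among labels with equal birth.

\end{document}
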